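\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\B{\mathbb{B}}
\def\HH{\mathbb{H}}
\def\F{\mathcal{F}}
\def\T{\mathcal{T}}
\def\Ham{\mathcal{H}}
\def\bmo{\mathrm{bmo}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\br}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Investment and Consumption with General Stochastic Discount Rates: the CRRA Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract.}
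An investor with CRRA utility consumes and trades over a finite horizon, and at each date discounts the whole future at the rate prevailing on that date. Pirvu and Zhang studied subgame perfect strategies when this rate follows a finite Markov chain independent of the stock noise. We allow an arbitrary filtration and a bounded random interest rate and market price of risk. The discount rate is bounded, and may be non-Markovian, of infinite variation and correlated with the stock. We assume that the number of its oscillations of any given size has bounded conditional exponential moments of all orders. Then a subgame perfect strategy exists for every horizon and every risk aversion, and it is unique in a BMO class of strategies proportional to wealth. No single exponential moment suffices for uniqueness, as an example with relative risk aversion $1/3$ shows. For risk aversion near, but not equal to, one, we also confirm a conjecture of Pirvu and Zhang in a model with mean reverting market price of risk.

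\section{Introduction}

In Merton's problem \cite{Mer} the investor discounts at a constant rate. Pirvu and Zhang \cite{PZ} let the rate depend on the current state of the economy. Plans made in one state are then abandoned in another. Following \cite{EL,EP,EMP}, they replace optimal strategies by subgame perfect ones. Their central theorem verifies subgame perfection under the assumption that a coupled system of PDEs and an SDE can be solved, and they solve it for CRRA utility. The state is a finite Markov chain independent of the Brownian motion. This reduces the system to ODEs and leaves Merton's portfolio unchanged.

Both simplifications disappear when impatience responds to the market, for instance through the stock price or through the filtered estimate of a hidden regime. Each self of the investor then hedges against the preferences of later selves. The equilibrium condition becomes a coupled system of quadratic backward SDEs, with one equation for each possible discount rate.

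The existence results known to us do not cover this situation. For deterministic discount functions, \cite{ZSW} treats logarithmic utility with random coefficients, \cite{Ham} treats open-loop equilibria in incomplete markets, and \cite{Mbo} treats general utility in a complete market. Markov chain discount rates in discrete time appear in \cite{WWZ}. The well-posedness theory of \cite{Yong,MY} has no control in the volatility. L\"u, Ma and Wang \cite{LMW} remove this restriction for uniformly elliptic problems whose costs depend on the initial time. They note in their Remark 3.1 that their reduction fails if the costs depend on the initial state, as they do here. Possama\"i and Rodriguez Polo \cite{PR} allow such dependence, with uncontrolled volatility. Hern\'andez \cite{Her} solves infinite families of quadratic backward SDEs under smallness conditions. Without smallness, quadratic systems may have no solution \cite{FdR} or several \cite{Wang}.

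We prove three results.
\begin{itemize}
\item Theorem \ref{main} gives existence and uniqueness for every CRRA utility and every finite horizon, in a possibly incomplete market with bounded interest rate and market price of risk. It needs no smallness, Markov property, independence or solvability assumption. Apart from boundedness, the discount rate need only satisfy a tail bound on its number of oscillations (Assumption \ref{A}). Finite Markov chains and bounded It\^o processes with bounded coefficients satisfy it. Random non-exponential discount functions are covered as well.
\item Theorem \ref{two} shows, for relative risk aversion $1/3$, that this tail bound cannot be weakened to exponential decay at any fixed rate. There can be two equilibria even with constant market coefficients and two discount rates.
\item Theorem \ref{exp} gives the hedging demand to first order around logarithmic utility. Pirvu and Zhang conjectured that a mean reverting market price of risk makes the equilibrium portfolio differ from Merton's. Corollary \ref{conj} proves this in such a model, for risk aversion near but not equal to one.
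\end{itemize}
Utilities outside the CRRA class are not treated. Uniqueness refers to the admissible strategies of Definition \ref{adm}, which are proportional to wealth. As the coefficients are only measurable in time, subgame perfection is required at almost every date, against bounded deviations.

The proof is a continuation in the risk aversion, starting from logarithmic utility. It uses a vector valued form of the opportunity process \cite{Nutz}, a Lyapunov function in the spirit of \cite{XZ}, the BMO inequalities of \cite{DT}, and the view of policy iteration as Newton's method \cite{PB}. Slicing and triangularity are established tools for quadratic systems, see \cite{JZ}. The point here is that the best reply map is almost strictly triangular with respect to the random intervals on which preferences are nearly constant. The value is never differentiated along the discount rate, so the latter need not be a semimartingale.

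Section 2 sets up the model and Section 3 proves the main theorem. Section 4 describes the portfolio in special cases. Section 5 gives the example with two equilibria. Three lemmas are proved in the appendix.

\section{The Model}

\subsection{The Financial Market}
Fix $T<\infty$ and a filtration $\{\F_t\}_{t\le T}$ satisfying the usual conditions, with respect to which $W$ is a Brownian motion. The filtration may be larger than that of $W$ and may carry discontinuous martingales. We write $\E_\tau$ and $\P_\tau$ for conditioning on $\F_\tau$. The bank account and the stock follow
$$dB_t=r_tB_t\,dt,\qquad dS_t=S_t\left[(r_t+\sigma_t\theta_t)\,dt+\sigma_t\,dW_t\right].$$
The coefficients are progressively measurable, $\sigma>0$, $\int_0^T\sigma_t^2dt<\infty$, and $r,\theta$ are bounded.

\subsection{The risk preferences}
The utility is $U(x)=x^\gamma/\gamma$ for $\gamma<1$, $\gamma\ne0$, and $U(x)=\log x$ for $\gamma=0$. The relative risk aversion is $R\triangleq1-\gamma$.

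\subsection{Investment-consumption strategies and wealth processes}
A strategy is a pair $u=(p,\ell)$ of progressively measurable processes, and we put $\kappa\triangleq e^{\ell}$. An investor with wealth $x$ at time $t$ holds the amount $xp_t/\sigma_t$ in the stock and consumes at the rate $x\kappa_t$. Hence
$$dX_t=X_t\left[(r_t+p_t\theta_t-\kappa_t)\,dt+p_t\,dW_t\right].$$
The process $L_{t,s}\triangleq(X_s/X_t)^\gamma$ satisfies, in the variable $s$,
\begin{equation}\label{L}
dL_{t,s}=L_{t,s}(a_s\,ds+\gamma p_s\,dW_s),\qquad a\triangleq\gamma\left(r+p\theta-\kappa-\tfrac R2p^2\right).
\end{equation}
Let $\|p\|_{\bmo}^2\triangleq\sup_t\|\E_t\int_t^T|p_s|^2ds\|_\infty$. The supremum over stopping times has the same value. Let $\B$ be the Banach space of strategies, identified $dt\otimes d\P$-a.e., with finite norm $\|u\|\triangleq\|p\|_{\bmo}+\|\ell\|_\infty$.

\begin{definition}\label{adm}
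A strategy $u$ is admissible for $\gamma$ if $u\in\B$ and $\E_t[\int_t^TL_{t,s}\,ds+L_{t,T}]$ is bounded by a constant independent of $t$.
\end{definition}
If $0\le\gamma<1$, then $a$ is bounded above and every $u\in\B$ is admissible.

\subsection{The discount rate}
Let $\HH$ be the Sobolev space $H^1(0,T)$, with inner product $\ip\cdot\cdot$ and norm $|\cdot|$. Fix a constant $K_0$, large enough for the set
$$\mathcal W\triangleq\{w\in\HH:\ |w|\le K_0,\ \min w\ge1/K_0\}$$
to contain the constant function $1$. Time preferences are given by a progressively measurable process $\{w_t\}$ with values in $\mathcal W$. At time $t$ the investor discounts date $s$ by the factor $w_t(s)/w_t(t)$. The main example is
\begin{equation}\label{rho}
w_t(s)=e^{-\rho_ts},\qquad \rho\ \text{bounded and progressively measurable},
\end{equation}
for which $|w_t-w_{t'}|\le C|\rho_t-\rho_{t'}|$.

For $\lambda>0$, consider the following condition.
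\begin{itemize}
\item[$(A_\lambda)$] For every $\varepsilon>0$ there is a constant $C$ such that, for each $t<T$, there are stopping times $t=\tau_0\le\tau_1\le\dots\le T$ with
\begin{equation}\label{part}
|w_s-w_{\tau_k}|\le\varepsilon\ \text{ on } I_k\triangleq[\tau_k,\tau_{k+1}),\qquad \P_t(\tau_k<T)\le Ce^{-\lambda k},\qquad k\geq 0.
\end{equation}
\end{itemize}

\begin{assumption}\label{A}
Condition $(A_\lambda)$ holds for every $\lambda>0$.
\end{assumption}

\begin{lemma}\label{suff}
Suppose that $w$ is c\`adl\`ag and that, for each $\varepsilon>0$,
$$\omega_\varepsilon(h)\triangleq\sup_\tau\Big\|\P_\tau\Big(\sup_{\tau\le s\le(\tau+h)\wedge T}|w_s-w_\tau|>\varepsilon\Big)\Big\|_\infty\longrightarrow0\quad\text{as }h\downarrow0,$$
where $\tau$ ranges over stopping times. Then Assumption \ref{A} holds.
\end{lemma}
\noindent Proof: Let $\tau_{k+1}=\inf\{s>\tau_k:|w_s-w_{\tau_k}|>\varepsilon\}\wedge T$. For $n,h>0$,
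$$\E_{\tau_k}\big[e^{-n(\tau_{k+1}-\tau_k)}1_{\{\tau_{k+1}<T\}}\big]\le\omega_\varepsilon(h)+e^{-nh}.$$
Therefore $\P_t(\tau_k<T)\le e^{nT}(\omega_\varepsilon(h)+e^{-nh})^k$. Take $h$ small and then $n$ large. \hfill$\square$

\medskip
By Doob's inequality, the lemma applies to \eqref{rho} with $\rho_t=\phi(Y_t)$ in the following case: $\phi$ is bounded and uniformly continuous on $\R^d$, and $dY=b\,dt+dM$ with $b$ bounded and $M$ a square integrable martingale whose predictable brackets have bounded densities. This includes the model of \cite{PZ}. It also includes diffusions with bounded coefficients, however they are correlated with $W$. The lemma applies as well to every deterministic continuous map $t\mapsto w_t\in\mathcal W$.

\subsection{The Risk Criterion}
At time $t$, with wealth $X_t=x>0$, the investor assigns to the strategy $u$ the value
$$\Theta(t,x,u)\triangleq\E_t\left[\int_t^T\frac{w_t(s)}{w_t(t)}U(\kappa_sX_s)\,ds+\frac{w_t(T)}{w_t(t)}U(X_T)\right].$$
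Under \eqref{rho} the discount factor is $e^{-\rho_t(s-t)}$, as in \cite{PZ}.

\section{The Main Result}

\subsection{The subgame perfect trading strategies}
We adapt the definition of \cite{EP,PZ} to measurable coefficients.

\begin{definition}
An admissible strategy $u$ is subgame perfect if the following holds for almost every $t<T$. For every $x>0$ and every bounded $u'\in\B$, the strategy $u^h$ equal to $u'$ on $[t,t+h)$ and to $u$ elsewhere satisfies
$$\frac{\big(\Theta(t,x,u^h)-\Theta(t,x,u)\big)^+}{h}\longrightarrow0\quad\text{in probability as }h\downarrow0.$$
\end{definition}
This is a feedback notion. After a deviation, the later selves apply their proportions to the wealth they actually receive.

\subsection{The value function}
Define $f_s\in\HH$ by $\ip{\varphi}{f_s}=\varphi(s)$ for all $\varphi\in\HH$. The map $s\mapsto f_s$ is continuous and takes values in the closed convex cone
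$$\mathcal C\triangleq\{v\in\HH:\ip\varphi v\ge0\text{ for all }\varphi\ge0\}.$$
For $v\in\mathcal C$ and $w\in\mathcal W$ we have $|\ip\varphi v|\le K_0\|\varphi\|_\infty\ip wv$. Since $\|\varphi\|_\infty\le C|\varphi|$,
\begin{equation}\label{cone}
|v|/C\le\ip wv\le C|v|,\qquad v\in\mathcal C,\ w\in\mathcal W.
\end{equation}
For an admissible $u$, the values of all possible selves are recorded by the $\mathcal C$-valued process
\begin{equation}\label{G}
G_t\triangleq\E_t\left[\int_t^T\kappa_s^\gamma L_{t,s}f_s\,ds+L_{t,T}f_T\right].
\end{equation}
In particular $\Theta(t,x,u)=U(x)\ip{w_t}{G_t}/w_t(t)$ when $\gamma\ne0$. We call $u$ \emph{$(\gamma,K)$-admissible} if it is admissible for $\gamma$ with $\|u\|\le K$ and $|G|\le K$.

From now on $\gamma$ ranges over a compact interval $\Gamma\subset(-\infty,1)$ containing $0$. Constants may depend on $\Gamma$, $T$, $K_0$ and the bounds on $r$ and $\theta$.

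\begin{lemma}\label{bsde}
If $u$ is $(\gamma,K)$-admissible, then
\begin{equation}\label{dG}
dG_t=-F_t\,dt+dM_t,\qquad F\triangleq\kappa^\gamma f+aG+\gamma pZ,\qquad G_T=f_T.
\end{equation}
Here $M=\int Z\,dW+N$ is an $\HH$-valued martingale and $[N,W]=0$. For some $C=C(K)$ we have $|G|\ge1/C$ and $\E_\tau([M]_T-[M]_\tau)\le C$ for all stopping times $\tau$. In particular $\|Z\|_{\bmo}^2\le C$.
\end{lemma}
\noindent Proof: Jensen's inequality gives $\ip1{G_t}\ge\exp(\E_t\log L_{t,T})\ge1/C$. The process $L_{0,t}G_t+\int_0^t\kappa_s^\gamma L_{0,s}f_s\,ds$ is a martingale, so $G$ is a bounded semimartingale. The product rule, \eqref{L} and the Kunita--Watanabe decomposition give \eqref{dG} with a local martingale $M$. Its scalar quadratic variation is $[M]=\int|Z|^2dt+[N]$. Since $2|G||F|\le\frac12|Z|^2+C(1+p^2)$, It\^o's formula for $|G|^2$ and localization give the bound on $[M]$. \hfill$\square$

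\medskip
Given the pair $(G,Z)$ of $u$, the Hamiltonian of a self with weight $w\in\mathcal W$ is
$$\Ham_s(w;p',\ell')\triangleq w(s)U(e^{\ell'})+\ip w{G_s}\left(p'\theta_s-e^{\ell'}-\tfrac R2p'^2\right)+p'\ip w{Z_s}.$$
Its only maximizer over $\R^2$ is
\begin{equation}\label{Phi}
\Phi_s(w)\triangleq\frac1R\left(\theta_s+\frac{\ip w{Z_s}}{\ip w{G_s}},\ \log\frac{w(s)}{\ip w{G_s}}\right).
\end{equation}
The \emph{best reply} to $u$ is the strategy $(\T_\gamma u)_s\triangleq\Phi_s(w_s)$. It belongs to $\B$ by Lemma \ref{bsde} and \eqref{cone}.

\begin{lemma}\label{char}
An admissible strategy $u$ is subgame perfect if and only if $u=\T_\gamma u$. This does not require Assumption \ref{A}.
\end{lemma}

\begin{lemma}\label{apriori}
Under Assumption \ref{A} there is $K$ such that, for every $\gamma\in\Gamma$, every admissible fixed point of $\T_\gamma$ is $(\gamma,K)$-admissible.
\end{lemma}

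\begin{lemma}\label{local}
Under Assumption \ref{A}, for each $K$ there are an equivalent norm $\|\cdot\|_*$ on $\B$ and positive constants $\eta,\eta',C_*$, with $C_*\eta'\le\eta/2$, such that the following holds. Let $\gamma_0,\gamma\in\Gamma$ with $|\gamma-\gamma_0|\le\eta'$, and let $u^0$ be a $(\gamma_0,K)$-admissible fixed point of $\T_{\gamma_0}$. Then the ball $\{\|u-u^0\|_*\le\eta\}$ consists of strategies admissible for $\gamma$, and $\T_\gamma$ is a contraction of this ball into itself. Its fixed point satisfies $\|u-u^0\|_*\le C_*|\gamma-\gamma_0|$.
\end{lemma}

These lemmas are proved in Appendices A, B and C.

\begin{theorem}\label{main}
Let $r$ and $\theta$ be bounded, and let the $\mathcal W$-valued process $w$ satisfy Assumption \ref{A}. Then for every $\gamma<1$ there is exactly one admissible subgame perfect strategy $u^\gamma$. With $(G,Z)$ as in \eqref{G} and \eqref{dG}, it is characterized by
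\begin{equation}\label{foc}
p_t=\frac1{1-\gamma}\left(\theta_t+\frac{\ip{w_t}{Z_t}}{\ip{w_t}{G_t}}\right),\qquad
\kappa_t=\left(\frac{w_t(t)}{\ip{w_t}{G_t}}\right)^{\frac1{1-\gamma}}\qquad dt\otimes d\P\text{-a.e.}
\end{equation}
The map $\gamma\mapsto u^\gamma$ is locally Lipschitz from $(-\infty,1)$ to $\B$.
\end{theorem}
\noindent Proof: By Lemma \ref{char} we must count the admissible fixed points of $\T_\gamma$. Fix $\Gamma$, take $K$ from Lemma \ref{apriori}, and apply Lemma \ref{local} with this $K$.

For $\gamma=0$ every strategy has $G_t=\int_t^Tf_s\,ds+f_T$ and $Z=0$. Thus $\T_0$ is constant and has exactly one fixed point.

Suppose that $\T_{\gamma_0}$ has exactly one admissible fixed point $v$, and let $\gamma\in\Gamma$ satisfy $|\gamma-\gamma_0|\le\eta'$. Lemma \ref{local} gives a fixed point of $\T_\gamma$. Let $u$ and $u'$ be any two admissible fixed points of $\T_\gamma$. Both are $(\gamma,K)$-admissible, so Lemma \ref{local} applies at each of them with the roles of $\gamma$ and $\gamma_0$ exchanged. The fixed points of $\T_{\gamma_0}$ that it produces must both equal $v$. Hence $u$ and $u'$ lie within $C_*|\gamma-\gamma_0|\le\eta/2$ of $v$, and $\|u'-u\|_*\le\eta$. But $\T_\gamma$ is a contraction on the ball of radius $\eta$ around $u$, so $u'=u$.

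Finitely many such steps cover $\Gamma$, and they also give the Lipschitz bound. \hfill$\square$

\section{Special Cases}

\begin{remark}
In the model of \cite{PZ}, $J$ is a finite chain with generator $[\lambda_{ij}]$, independent of $W$. The rate is $\rho_{J_t}$, and $r,\theta$ are continuous functions of $(t,J_t)$. If $u$ is a continuous function of $(t,J_t)$, then so is $G$, and $Z=0$. The iterations which construct $u^\gamma$ therefore give $p=\theta/R$ and $\kappa_t=\kappa_{J_t}(t)$ with continuous functions $\kappa_i$. Let $g^k_i(t)$ be the value of $e^{\rho_kt}\ip{e^{-\rho_k\cdot}}{G_t}$ on $\{J_t=i\}$. Then $\kappa_i=(g^i_i)^{-1/R}$ and
$$\frac{dg^k_i}{dt}+\Big(\gamma r_i+\frac{\gamma\theta_i^2}{2R}-\rho_k-\gamma\kappa_i\Big)g^k_i+\kappa_i^\gamma+\sum_j\lambda_{ij}g^k_j=0,\qquad g^k_i(T)=1.$$
This is the system obtained by inserting the CRRA ansatz into the PDEs of \cite{PZ}. The ODE printed in the arXiv version has $(1-\gamma)\kappa_ig^k_i$ in place of $\kappa_i^\gamma-\gamma\kappa_ig^k_i$. These agree for $k=i$, but not in general for $k\ne i$.
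\end{remark}

In general \eqref{foc} contains a hedging term, which can be computed to first order in $\gamma$. Put
$$A_t(s)\triangleq\int_s^Tw_t(v)\,dv+w_t(T),\qquad\hat\kappa_s\triangleq w_s(s)/A_s(s),$$
so that $\hat\kappa$ is the equilibrium consumption ratio for $\gamma=0$. For $\xi\in L^2$, let $D_t\xi$ denote the integrand of $W$ in the Kunita--Watanabe decomposition of $\E_t\xi$.

\begin{theorem}\label{exp}
Under the hypotheses of Theorem \ref{main}, let $p^{(\gamma)}$ be the first component of $u^\gamma$. As $\gamma\to0$, the process $\gamma^{-1}(p^{(\gamma)}-\theta/R)$ converges in $L^2(dt\otimes d\P)$ to
$$\chi_t\triangleq\frac1{A_t(t)}\int_t^T\Big[w_t(s)D_t\log\hat\kappa_s+A_t(s)D_t\big(r_s+\tfrac12\theta_s^2-\hat\kappa_s\big)\Big]ds.$$
\end{theorem}
\noindent Proof: Let $\hat G_t=\int_t^Tf_s\,ds+f_T$, and let $G,Z,F$ belong to $u^\gamma$. By Theorem \ref{main} and \eqref{lip} below, $\|u^\gamma-u^0\|$, $\|G-\hat G\|_\infty$ and $\|Z\|_{\bmo}$ are $O(|\gamma|)$. The energy inequality for $\bmo$ processes then gives, in $L^2(\Omega;\HH)$,
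$$\frac1\gamma\int_0^T(F_s-f_s)\,ds\longrightarrow\Xi\triangleq\int_0^T\Big[f_s\log\hat\kappa_s+\big(r_s+\tfrac12\theta_s^2-\hat\kappa_s\big)\hat G_s\Big]ds.$$
By \eqref{dG}, $Z_t=D_t\int_0^T(F_s-f_s)\,ds$. Hence $Z/\gamma\to D\Xi$ in $L^2(dt\otimes d\P)$. Insert this into \eqref{foc} and use $\ip{w_t}{\hat G_s}=A_t(s)$. \hfill$\square$

\begin{corollary}\label{conj}
Let the filtration be generated by $W$ and an independent irreducible two-state chain $J$. Let the discount rate be $\rho_{J_t}$, with $\rho_{\bf0}\ne\rho_{\bf1}$. Let $r,\sigma$ be constant and $\theta_t=\phi(Y_t)$, where $dY=-Y\,dt+dW$ and $\phi\in C^1$ is such that $\phi,\phi'$ are positive and bounded. For all sufficiently small $|\gamma|>0$, the equilibrium stock proportion differs from Merton's optimal proportion for every constant discount rate.
\end{corollary}
\noindent Proof: Here $\hat\kappa$ is independent of $W$, and the Clark--Ocone formula gives
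$$\chi_t=\int_t^T\frac{A_t(s)}{A_t(t)}\,e^{-(s-t)}\,\E_t[(\phi\phi')(Y_s)]\,ds.$$
The conditional expectation is positive and depends only on $Y_t$. For $s>t$ and $\rho=\rho_{J_t}$,
$$\frac{A_t(t)}{A_t(s)}=1+\frac{\int_t^se^{\rho(s-v)}dv}{\int_s^Te^{-\rho(v-s)}dv+e^{-\rho(T-s)}},$$
which is strictly increasing in $\rho$. So $\chi$ lies outside the closed subspace of $L^2(dt\otimes d\P)$ of processes adapted to $W$. By Theorem \ref{exp}, so does $p^{(\gamma)}$ for small $\gamma\ne0$. Merton's proportion lies in this subspace, because the independent chain does not enter the problem when the rate is constant. \hfill$\square$

\section{An Example with Two Equilibria}

\begin{theorem}\label{two}
Let $\gamma=2/3$, $T=1$, $r=\theta=0$, $\sigma=1$, and let the filtration be that of $W$. For every $\lambda>0$ there is a discount rate $\rho$ with two values such that \eqref{rho} satisfies $(A_\lambda)$ and there are at least two admissible subgame perfect strategies.
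\end{theorem}

\noindent Proof: \emph{The discount rate.} Let $\nu=\min(10^{-4},e^{-\lambda})$. We shall choose $b$ large and then $h>0$ small. Self $0$ has rate $0$ and self $1$ has rate $b^2$. Their weights are $w^0=1$ and $w^1(s)=e^{-b^2s}$.

Put $t_n=h(1-2^{-n})$. Stage $n\geq0$, if it is reached, occupies $[t_n,t_{n+1})$, and self $n \bmod 2$ is in control. Stage $n+1$ follows if $W_{t_{n+1}}-W_{t_n}$ exceeds its $(1-\nu)$-quantile. Otherwise an \emph{ending} starts at $t_{n+1}$:
\begin{itemize}
\item if $n$ is odd, self $0$ is in control until $T$;
\item if $n$ is even, self $1$ is in control for a time $b^{-3}$, and then self $0$ until $T$.
\end{itemize}
Almost surely only finitely many stages are reached. Given $\F_t$, the probability of entering at least $j$ further stages is at most $\nu^{j-1}$. If exactly $j$ are entered, there are at most $j+2$ switches after $t$. The successive switching times therefore satisfy $\P_t(\tau_k<T)\le\nu^{k-3}$, which gives $(A_\lambda)$.

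\emph{An interval with one self in control.} Let self $i$ be in control on an interval ending at $t'$, and let $g^0_{t'},g^1_{t'}$ be $\F_{t'}$-measurable and bounded above and away from zero. Define positive processes $g^0,g^1$ on the interval by
\begin{equation}\label{star}
(g^i_t)^2g^j_t=\E_t\left[(g^i_{t'})^2g^j_{t'}+\int_t^{t'}w^i(s)^2w^j(s)\,ds\right],\qquad j=0,1.
\end{equation}
Put $A=(g^i)^3$ and $\kappa=(w^i)^3/A$, and define $p$ by $dA=A(-\kappa\,dt+p\,dW)$. The wealth is then proportional to $A$. So \eqref{star} says that
\begin{equation}\label{mart}
X_t^{2/3}g^j_t+\int_0^t(\kappa_sX_s)^{2/3}w^j(s)\,ds
\end{equation}
has martingale increments on the interval. The integrand of $W$ in $g^i=A^{1/3}$ is $pg^i/3$. Hence \eqref{foc} holds on the interval once we know that $g^j=\ip{w^j}G$.

\emph{The endings.} Use \eqref{star} with $g^j_T=w^j(T)$. The values at the start of an ending are deterministic and continuous in its starting time. We compute them for starting time $0$, as $b\to\infty$.

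For the odd ending, $(g^0)^3=2$ and $(g^0)^2g^1\sim b^{-2}$. For the even ending, at time $b^{-3}$ we have $g^0=O(1)$ and $g^1=O(b^{-2})$, and $w^1\to1$ uniformly on $[0,b^{-3}]$. At its start, therefore, $(g^1)^3\sim b^{-3}$ and $(g^1)^2g^0\sim b^{-3}$. Thus
\begin{equation}\label{ends}
(bg^0,b^2g^1)\sim(1,b)\ \text{ (even ending)},\qquad(bg^0,b^2g^1)\sim(2^{1/3}b,2^{-2/3})\ \text{ (odd ending)}.
\end{equation}

\emph{The stages.} We look for deterministic values at the start of each stage. Of the two numbers $bg^0,b^2g^1$ at the start of stage $n$, let $x_n$ belong to the self in control and $y_n$ to the other. Then \eqref{star} becomes
\begin{equation}\label{rec}
x_n^3=\nu y_{n+1}^3+P_n,\qquad x_n^2y_n=\nu y_{n+1}^2x_{n+1}+Q_n,
\end{equation}
where $P_n$ and $Q_n$ collect the contributions of the ending and of the integral over the stage. By \eqref{ends}, for $b$ large and then $h$ small, $P_n\in[1/8,2]$ and $Q_n\in[b/8,2b]$ for all $n$. Consider the disjoint rectangles
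$$\mathcal R_0=[\tfrac12,b]\times[\tfrac1{8b},1],\qquad\mathcal R_1=[\tfrac12,2]\times[\tfrac b{32},12b].$$
If $(x_{n+1},y_{n+1})\in\mathcal R_0$, then $x_n\in[\frac12,2]$ and $x_n^2y_n\in[b/8,3b]$. So $(x_n,y_n)\in\mathcal R_1$.

If $(x_{n+1},y_{n+1})\in\mathcal R_1$, then $\frac18\le x_n^3\le1728\nu b^3+2\le b^3$, and so $y_n\ge1/(8b)$. Also $x_n^2\ge\nu^{2/3}y_{n+1}^2$, which gives
$$y_n\le2\nu^{1/3}+2048\,\nu^{-2/3}b^{-1}\le1$$
for large $b$. So $(x_n,y_n)\in\mathcal R_0$.

The backward maps in \eqref{rec} are continuous and send each compact rectangle into the other. Solve backwards from level $n$ and let $n\to\infty$ along a diagonal subsequence. This yields one solution of \eqref{rec} lying in $\mathcal R_0$ for even $n$ and in $\mathcal R_1$ for odd $n$, and another with the parities exchanged.

\emph{Verification.} Each solution defines through \eqref{star} continuous processes $g^0,g^1$ on $[0,T]$, bounded above and away from zero, and a strategy with bounded $\ell$. On each stage $A$ is a bounded martingale plus a bounded drift, and is bounded away from zero. So the conditional expectation of $\int p^2dt$ over the rest of any stage is bounded uniformly. In the endings $p=0$. Summing with the geometric probabilities of the stages gives $\|p\|_{\bmo}<\infty$, so the strategy is admissible.

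The process \eqref{mart} is a local martingale. It is uniformly integrable, since $g^j$ and $\kappa$ are bounded and $X$ is a positive supermartingale. Hence $g^j=\ip{w^j}G$, and the strategy is subgame perfect by Lemma \ref{char}. The two strategies have different values of $G_0$, so they are distinct. \hfill$\square$

\section{Appendix}

\subsection{A. Proof of Lemma \ref{char}}
Let $u'$ be bounded and let $L'$ be its process \eqref{L}. We first show that
\begin{equation}\label{gain}
w_t(t)x^{-\gamma}\big[\Theta(t,x,u^h)-\Theta(t,x,u)\big]=\E_t\int_t^{t+h}L'_{t,s}\big[\Ham_s(w_t;u'_s)-\Ham_s(w_t;u_s)\big]ds.
\end{equation}
For $\gamma\ne0$, apply the product rule and \eqref{dG} to
$$L'_{t,s}\ip{w_t}{G_s}+\int_t^sL'_{t,v}(\kappa'_v)^\gamma w_t(v)\,dv.$$
Its drift is $\gamma$ times the integrand in \eqref{gain}. Its local martingale part is a martingale, because $G$ is bounded and $\sup L'$ and $\int(p^2+|Z|^2)ds$ have all moments. This proves \eqref{gain}. For $\gamma=0$, insert the dynamics of $\log X$ into $\Theta$ and use Fubini's theorem.

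The process $\xi=(\theta,p,\ell,G,Z)$ is square integrable for $dt\otimes d\P$. By Lebesgue's differentiation theorem for Bochner integrals, almost every $t$ satisfies $h^{-1}\int_t^{t+h}\E|\xi_s-\xi_t|^2ds\to0$. Fix such a $t$, and put
$$\Delta_h=\sup_{t\le s\le t+h}|L'_{t,s}-1|,\qquad Y_h=\int_t^{t+h}(1+p_s^2+|Z_s|^2)\,ds.$$
Then $\E Y_h=O(h)$, $Y_h$ is bounded in $L^2$, and $\|\Delta_h\|_{L^n}=O(\sqrt h)$ for every $n$. Since $\Delta_h\le h^{1/4}+h^{-1}\Delta_h^5$, we get $\E[\Delta_hY_h]=o(h)$. So $L'$ may be replaced by $1$ in \eqref{gain}, with an error $o(h)$ in $L^1$. By the choice of $t$ and the boundedness of $\theta,\ell,G$ and $u'$, the right side of \eqref{gain} equals
$$\E_t\int_t^{t+h}\big[\Ham_t(w_t;u'_s)-\Ham_t(w_t;u_t)\big]ds+o(h)\quad\text{in }L^1.$$
If $u_t=\Phi_t(w_t)$, the integral is nonpositive, which proves sufficiency. Conversely, let $u$ be subgame perfect. Taking $u'$ to be a constant in $\mathbb Q^2$ gives $\Ham_t(w_t;u')\le\Ham_t(w_t;u_t)$ almost surely, for almost every $t$. Hence $u_t$ is the maximizer $\Phi_t(w_t)$. \hfill$\square$

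\subsection{B. Proof of Lemma \ref{apriori}}
Let $u$ be an admissible fixed point. No constant in this proof depends on $u$. Take a partition as in \eqref{part}, with $\varepsilon\le1$ and $\lambda$ to be chosen. We first work on $[\tau_k,\tau_{k+1}]$, with $\bar w=w_{\tau_k}$.

For $G\in\mathcal C\setminus\{0\}$ put $g=\ip{\bar w}G$ and $m=G/g$. By \eqref{cone} we can fix $b>0$ such that always $b|m|^2\le1/32$. For $|n|\ge4$ define
$$\Lambda_n(G)\triangleq g^n+b\,g^{n-2}|G|^2.$$
For a direction $v\in\HH$, write $V=v/g$ and $y=\ip{\bar w}V$. Then
\begin{align*}
g^{-n}D\Lambda_n[v]&=n(1+b|m|^2)y+2b\ip m{V-ym},\\
g^{-n}D^2\Lambda_n[v,v]&=\big[n(n-1)+b(n-2)(n-3)|m|^2\big]y^2+4b(n-2)y\ip mV+2b|V|^2\\
&\ge\tfrac12n^2y^2+b|V|^2.
\end{align*}
For the inequality, bound the mixed term by $b|V|^2+(n-2)^2y^2/8$. Thus $\Lambda_n$ is convex on $\mathcal C\setminus\{0\}$. In It\^o's formula for $\Lambda_n(G_s)$, the jump terms and the second order terms coming from $N$ are therefore nonnegative. The remaining drift is
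$$d_n\triangleq\tfrac12D^2\Lambda_n[Z,Z]-D\Lambda_n[F].$$

From now on $V=Z/g$ and $y=\ip{\bar w}V$. On $I_k$, \eqref{foc} and \eqref{cone} give
$$|p|\le C(1+|y|+\varepsilon|V|),\qquad\kappa\le Cg^{-1/R},\qquad\frac{\kappa^\gamma\bar w(s)}g=\kappa\,\frac{\bar w(s)}{w_s(s)}\ip{w_s}m=\kappa(1+O(\varepsilon)).$$
The term $aG$ cancels in $F-\ip{\bar w}Fm$, so
$$\frac{\ip{\bar w}F}g=\kappa(R+O(\varepsilon))+O(1+p^2+y^2),\qquad\frac{|F-\ip{\bar w}Fm|}g\le C(\kappa+|p||V|).$$
With constants independent of $n$ and $\varepsilon$, we obtain
\begin{align*}
g^{-n}d_n\ge{}&\tfrac14n^2y^2+\tfrac b2|V|^2-C|n|(1+y^2+\varepsilon^2|V|^2)-C|V|(1+|y|+\varepsilon|V|)\\
&-\big[n(1+b|m|^2)(R+O(\varepsilon))+C\big]\kappa.
\end{align*}
Choose $n_0\ge\max_\Gamma1/R$ large, and then $\varepsilon$ small. For $n=\pm n_0$ the first line of the right side is at least $\frac b4|V|^2-C'$. For $n=-n_0$ the second line is nonnegative. For $n=n_0$ we use $\kappa g^{n_0}\le C(1+g^{n_0})$. Since $g^{n_0}+g^{-n_0}\ge2$, it follows that, for some $c>0$,
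$$d_{n_0}+d_{-n_0}\ge c|V|^2-C(\Lambda_{n_0}+\Lambda_{-n_0}).$$

By \eqref{cone}, $\Lambda_{n_0}+\Lambda_{-n_0}$ is comparable to $\Psi(G)\triangleq|G|^{n_0}+|G|^{-n_0}$, uniformly in $\bar w$. The process $\Psi(G_s)$ is bounded by Lemma \ref{bsde}. Multiply by $e^{Cs}$, localize and take expectations. This gives a constant $C_0\ge1$, independent of the partition, with
$$\Psi(G_{\tau_k})+\E_{\tau_k}\int_{I_k}\frac{|Z_s|^2}{|G_s|^2}\,ds\le C_0\,\E_{\tau_k}\Psi(G_{\tau_{k+1}}).$$
On $\{\tau_k=T\}$ this holds with $1$ in place of $C_0$. Let $k^*=\min\{k:\tau_k=T\}$ and choose $\lambda>\log C_0$. Iteration and dominated convergence yield
$$\Psi(G_t)+\E_t\int_t^T\frac{|Z_s|^2}{|G_s|^2}\,ds\le\Psi(f_T)\,\E_t\,C_0^{k^*}\le C.$$
So $|G|$, $1/|G|$ and $\|Z\|_{\bmo}$ are bounded uniformly. By \eqref{foc}, so is $\|u\|$. \hfill$\square$

\subsection{C. Proof of Lemma \ref{local}}
Constants may now depend on $K$. We use three standard facts, valid in any filtration satisfying the usual conditions.

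\begin{itemize}
\item[(i)] \emph{Reverse H\"older inequality} \cite{DDM}. Let $Q$ be a real martingale with $\E_\tau([Q]_T-[Q]_{\tau-})\le K'$ for all stopping times $\tau$, and $1+\Delta Q\ge1/K'$. Then $\mathcal E(Q)$ is a martingale, and $\E_\tau(\mathcal E(Q)_T/\mathcal E(Q)_\tau)^{1+\delta}\le C$ for some $\delta,C>0$ depending only on $K'$.

\item[(ii)] \emph{John--Nirenberg inequality} \cite{DM}, combined with Doob's inequality. For each $n$ there are $\delta,C>0$ with the following property. If $\|\beta\|_{\bmo}\le\delta$ and $\E_\tau\int_\tau^T|\zeta|\,dv\le\delta$ for all $\tau$, then $\E_\tau\sup_{s\ge\tau}\exp\big(n\int_\tau^s(\beta\,dW+\zeta\,dv)\big)\le C$.

\item[(iii)] Fix $q\ge4$ and $t$, and write $\|\xi\|_t=(\E_t|\xi|^q)^{1/q}$. For an interval $I\subset[t,T]$ between two stopping times and progressive processes $Y,V$, put
$$\br{V,Y}_I\triangleq\Big\|\Big(\int_I|V|^2ds\Big)^{1/2}+\esssup_{s\in I}|Y_s|\Big\|_t.$$
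Then
$$\Big\|\int_I|\beta||V|\,ds\Big\|_t+\Big\|\Big(\int_I|\beta|^2|Y|^2ds\Big)^{1/2}\Big\|_t\le C_q\|\beta\|_{\bmo}\br{V,Y}_I.$$
This follows from Fefferman's inequality and Garsia's lemma \cite{DM}; see also \cite{DT}. The conditional form is obtained by multiplying by indicators of sets in $\F_t$. The case $Y=1$, $V=0$ is the energy inequality.
\end{itemize}

\emph{Step 1: a neighbourhood of admissible strategies.} For the strategy $u^0$ put $g=\ip1G$. By \eqref{dG},
$$L_{0,s}\,g_s\exp\Big(\int_0^s\frac{\kappa^{\gamma_0}}{g}\,dv\Big)=g_0\,\mathcal E(Q)_s,\qquad Q=\int\gamma_0p\,dW+\int\frac{d\ip1M}{g_-}.$$
By Lemma \ref{bsde}, $Q$ satisfies the hypotheses of (i). Doob's inequality gives $\E_\tau\sup_{s\ge\tau}L_{\tau,s}^{1+\delta}\le C$.

Let $\mathcal N=\{(u,\gamma)\in\B\times\Gamma:\|u-u^0\|+|\gamma-\gamma_0|\le\eta_0\}$, with $\eta_0\le1$. Passing from $(u^0,\gamma_0)$ to a point of $\mathcal N$ changes $\log L$ by $\int(\beta\,dW+\zeta\,dv)$, where $\|\beta\|_{\bmo}$ and $\E_\tau\int_\tau^T|\zeta|\,dv$ are at most $C\eta_0$. By (ii) and H\"older's inequality, we can fix $\eta_0>0$ and $q\ge4$, depending only on $K$, such that
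\begin{equation}\label{RH}
\E_\tau\sup_{s\ge\tau}L_{\tau,s}^{q/(q-2)}\le C\qquad\text{throughout }\mathcal N.
\end{equation}
So all points of $\mathcal N$ are admissible, and the bounds of Lemma \ref{bsde} hold uniformly on $\mathcal N$.

\emph{Step 2: a linear estimate.} Let $(u,\gamma)\in\mathcal N$, and let $t\le\tau\le\tau'\le T$ be stopping times. Let $Y$ be bounded, real or $\HH$-valued, and suppose that on $[\tau,\tau']$
$$dY=-(aY+\gamma pV+\psi)\,ds+d\tilde M,\qquad\tilde M=\int V\,dW+\tilde N,\quad[\tilde N,W]=0.$$
Here $\tilde M$ is a local martingale started at $\tau$, and $\Xi\triangleq|Y_{\tau'}|+\int_\tau^{\tau'}|\psi|\,ds\in L^q$. With $Y^*=\sup_{[\tau,\tau']}|Y|$, we claim that
\begin{equation}\label{lin}
\|Y^*\|_t+\Big\|\Big(\int_\tau^{\tau'}|V|^2ds\Big)^{1/2}\Big\|_t\le C\|\Xi\|_t.
\end{equation}
The process $L_{\tau,s}Y_s+\int_\tau^sL_{\tau,v}\psi_v\,dv$ is a local martingale. By \eqref{RH} it is dominated by an integrable variable, so it is a martingale. H\"older's inequality gives $|Y_s|\le C(\E_s\Xi^{q/2})^{2/q}$, and Doob's inequality bounds $\|Y^*\|_t$.

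Next, $|a|\le C(1+p^2)$. It\^o's formula for $|Y|^2$ gives, for $s\le\tau'$,
$$\tfrac12[\tilde M]_s\le C\Big((Y^*)^2+\Xi^2+\int_\tau^{\tau'}p^2|Y|^2dv\Big)+2\Big|\int_\tau^s\ip{Y_-}{d\tilde M}\Big|.$$
Take conditional $L^{q/2}$ norms. By (iii), the first term contributes at most $C\|\Xi\|_t^2$. By the Burkholder--Davis--Gundy inequality, the second contributes at most $C\|Y^*\|_t\|[\tilde M]_s^{1/2}\|_t$. It can be absorbed on the left after localization, since $\tilde M$ has bounded jumps. This proves \eqref{lin}.

\emph{Step 3: Lipschitz continuity.} Take $(u,\gamma),(u',\gamma')\in\mathcal N$, and write $\delta G=G'-G$, and so on. The process $\delta G$ solves the equation of Step 2 with the coefficients of $(u',\gamma')$, with $\delta G_T=0$, and with
$$\psi=\big((\kappa')^{\gamma'}-\kappa^\gamma\big)f+(a'-a)G+(\gamma'p'-\gamma p)Z.$$
Put $\beta=1+|p|+|p'|+|Z|$, so that $\|\beta\|_{\bmo}\le C$. Then
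\begin{equation}\label{psi}
|\psi|\le C\big(|\delta\ell|+\beta|\delta p|+\beta^2|\delta\gamma|\big).
\end{equation}
Apply \eqref{lin} on $[t,T]$ for every $t$, and use (iii) and \eqref{Phi}. This gives
\begin{equation}\label{lip}
\|\delta G\|_\infty+\|\delta Z\|_{\bmo}+\|\T_{\gamma'}u'-\T_\gamma u\|\le C\big(\|\delta u\|+|\delta\gamma|\big).
\end{equation}

\emph{Step 4: the triangular estimate.} Now let $\gamma'=\gamma$. Take a partition as in \eqref{part} with $\varepsilon\le1$, and abbreviate $\br\cdot_{I_k}$ to $\br\cdot_k$. By \eqref{lin} on $[\tau_k,T]$, \eqref{psi} and (iii),
\begin{equation}\label{crude}
\|\delta G_{\tau_k}\|_t+\br{\delta Z,\delta G}_k\le C\sum_{j\ge k}\br{\delta u}_j.
\end{equation}
The component along $\bar w=w_{\tau_k}$ obeys a better bound. Let $\Ham$ and $\Phi$ be built from $u$, and put $\bar u_s=(\bar p_s,\bar\ell_s)=\Phi_s(\bar w)$. We have
$$\ip{\bar w}{\psi_s}=\gamma\big[\Ham_s(\bar w;u'_s)-\Ham_s(\bar w;u_s)\big].$$
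The function $\Ham_s(\bar w;\cdot)$ is the sum of a quadratic in $p$ and a smooth function of $\ell$, and its gradient vanishes at $\bar u_s$. Hence
$$|\ip{\bar w}\psi|\le C|\delta p|\big(|\delta p|+|p-\bar p|\big)+C|\delta\ell|\big(|\delta\ell|+|\ell-\bar\ell|\big).$$
On $I_k$, the two components of $\Phi_s(w_s)-\Phi_s(\bar w)$ are bounded by $C\varepsilon|Z_s|$ and $C\varepsilon$. So $\|(u-\bar u)1_{I_k}\|\le\|u-\T_\gamma u\|+C\varepsilon$. Put
$$\vartheta\triangleq\varepsilon+\|\delta u\|+\|u-\T_\gamma u\|.$$
By (iii), $\|\int_{I_k}|\ip{\bar w}\psi|\,ds\|_t\le C\vartheta\br{\delta u}_k$. Apply \eqref{lin} to $\ip{\bar w}{\delta G}$ on $[\tau_k,\tau_{k+1}]$, and bound its terminal value by \eqref{crude} with index $k+1$. We get
\begin{equation}\label{fine}
\br{\ip{\bar w}{\delta Z},\ip{\bar w}{\delta G}}_k\le C\vartheta\br{\delta u}_k+C\sum_{j>k}\br{\delta u}_j.
\end{equation}
By \eqref{Phi}, the two components of $\T_\gamma u'-\T_\gamma u$ are bounded by
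$$C\big(|\ip{w_s}{\delta Z}|+|Z||\ip{w_s}{\delta G}|\big)\qquad\text{and}\qquad C|\ip{w_s}{\delta G}|.$$
On $I_k$ we have $|\ip{w_s}v|\le|\ip{\bar w}v|+\varepsilon|v|$. Combining this with (iii), \eqref{crude} and \eqref{fine} gives
\begin{equation}\label{tri}
\br{\T_\gamma u'-\T_\gamma u}_k\le C_1\vartheta\br{\delta u}_k+C_1\sum_{j>k}\br{\delta u}_j.
\end{equation}
The constant $C_1\ge1$ does not depend on $\varepsilon$, $t$, $k$ or the partition.

\emph{Step 5: the norm.} Put $\varepsilon=1/(8C_1)$ and $\mu=1+4C_1$, and choose $\lambda>q\log\mu$. For each $t<T$ fix a partition satisfying \eqref{part} for these $\varepsilon$ and $\lambda$. Define
$$\|u\|_*\triangleq\sup_{t<T}\Big\|\sum_{k\ge0}\mu^k\br u_k\Big\|_\infty.$$
The intervals $I_k$ cover $[t,T)$, so $\|p\|_{\bmo}\le\|u\|_*$. Also $|\ell_t|\le\esssup_{s\ge t}|\ell_s|$ for almost all $(t,\omega)$, and $\ell_t$ is $\F_t$-measurable, so $\|\ell\|_\infty\le\|u\|_*$. Conversely, the energy inequality applied at $\tau_k$ gives
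$$\br u_k\le C\|u\|\,\P_t(\tau_k<T)^{1/q}\le C\|u\|e^{-\lambda k/q}.$$
The two norms are therefore equivalent. Multiply \eqref{tri} by $\mu^k$ and sum over $k$. Since $\sum_{k<j}\mu^k\le\mu^j/(4C_1)$,
$$\|\T_\gamma u'-\T_\gamma u\|_*\le\big(C_1\vartheta+\tfrac14\big)\|u'-u\|_*.$$

Let $u,u'$ lie in the ball of radius $\eta$ around $u^0$, and let $|\gamma-\gamma_0|\le\eta$. For small $\eta$ these points belong to $\mathcal N$. As $u^0=\T_{\gamma_0}u^0$, \eqref{lip} gives $\vartheta\le\varepsilon+C\eta$. Fix $\eta$ so small that $C_1\vartheta\le1/4$. Then $\T_\gamma$ has Lipschitz constant $1/2$ on the ball.

Finally, \eqref{lip} gives $\|\T_\gamma u^0-u^0\|_*\le\frac12C_*|\gamma-\gamma_0|$ for some $C_*$. Put $\eta'=\min(\eta,\eta/(2C_*))$. For $|\gamma-\gamma_0|\le\eta'$ the ball is mapped into itself, and the fixed point lies within $C_*|\gamma-\gamma_0|$ of $u^0$. \hfill$\square$

\end{document}
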